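# MARKOV NETS WITHOUT CLAMPING:

Claude

*Autonomous unpublished manuscript*

# Exact Generation by Finitely Many Coin Tosses

## ABSTRACT

A Bayes network can imitate a nonchordal Markov net if some of its variables are *clamped*, that is, if every run that fails a test is discarded. This paper asks whether the same family of distributions can come from a finite mechanism that always returns an answer. The mechanisms considered are acyclic networks of deterministic gates, fed by coins whose biases vary freely and which may be tossed more than once. For variables with finitely many values (at least two each), we prove: 1) for every graph $G$ there is a single such network whose output distributions are exactly the strictly positive Markov fields on $G$ and, more generally, clamping can be removed from every Bayes network with free, unshared, positive tables; 2) one toss per coin suffices for these fields if and only if $G$ is chordal; 3) a chordless cycle of length $n\ge4$ forces at least $(n-2)2^{n-3}$ tosses; and 4) clamping cannot always be removed from a network that already tosses a coin twice.

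## 1. INTRODUCTION: from Clamped to Hidden Variables

A Bayes network explains how its data could have been produced. Each variable is drawn in turn, the process ends after a fixed number of steps, and the independencies survive whatever numbers are written in the tables. A Markov net offers no such explanation. Its compatibility functions become probabilities only after division by a sum over all states.

Pearl [1986, Section 4.3] connected the two representations by a simple device. To obtain the diamond $A-B-C-D-A$, direct three of its links, give the endpoints of the fourth a common child, and clamp that child at one value. Lauritzen [1999] showed that every discrete hierarchical model arises by such conditioning; see also [Armen & Evans, 2018]. Clamping, however, is not a step that a mechanism can execute. The mechanism must either fail on some runs or repeat itself without any bound on the number of trials. The other customary explanation, equilibrium of a feedback process [Lauritzen & Richardson, 2002], also takes unbounded time.

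*Is the clamp really necessary?* For a single distribution it is not, since a complete directed graph can produce any distribution. But the entries of its tables must then be matched to one another, and a small change in one of them can destroy the independencies. We therefore seek one finite mechanism, with freely adjustable parameters, that meets two requirements:

1. every setting of the parameters produces a positive Markov field on $G$;
2. every positive Markov field on $G$ is produced by some setting.

Earlier work suggests a negative answer. Ordinary hidden variables, with unrestricted tables, cannot reproduce the independencies of the diamond [Richardson & Spirtes, 2002]. More strongly, a discrete hidden-variable model of this kind that is described by equalities alone is already a Bayes network without hidden variables [Evans, 2023]. Conditioning can be removed from a probabilistic program by adding an unbounded loop or by recomputing its biases [Gretz et al., 2015], but the recomputed biases are no longer free. Bernoulli factories simulate a *prescribed* rational function of unknown biases, again with no bound on the number of tosses [Mossel & Peres, 2005], [Morina et al., 2022]. Our question leaves the choice of parameters open and bounds the number of tosses. To our knowledge it has not been considered.

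We shall see that the answer is positive for every graph, provided several hidden variables may share a parameter. The mechanism needs no numerical constants, not even a fair coin.

Section 2 defines the mechanisms and illustrates them on the diamond. Section 3 eliminates clamping. Section 4 shows that sharing is needed precisely for nonchordal graphs, that long chordless cycles make the mechanism exponentially large, and that elimination can fail if the clamped network itself shares parameters.

## 2. COIN NETWORKS

### 2.1 Basic Definitions

The vertices of an undirected graph $G$ stand for variables with finitely many values, at least two each. We write $M(G)$ for the set of strictly positive distributions of which $G$ is an I-map, meaning that separation in $G$ implies conditional independence. By the Hammersley–Clifford theorem, these are exactly the normalized products of positive functions on the cliques of $G$ [Lauritzen, 1996].

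**Definition:** A *coin network* is a finite directed acyclic graph whose roots are independent binary variables, called *tosses*, and whose other nodes are fixed functions of their parents. Each toss belongs to one of $m$ *coins*, and every toss of coin $i$ shows heads with probability $t_i$. Some nodes are designated *visible*. The *range* of the network is the set of joint distributions of its visible nodes as $t$ runs over $(0,1)^m$.

**Definition:** A coin network is *read-once* if each coin has one toss. It is *clamped* if all its distributions are conditioned on a fixed, possible assignment to some nodes. Networks are unclamped unless stated otherwise.

Every Bayes network with finite-valued nodes, hidden or not, and free positive tables can be written as a read-once network. For a table row with $r$ entries, use $r-1$ coins and report the position of the first head, or $r$ if there is none. Each variable then reads the row selected by its parents. Read-once networks also cover deterministic nodes, noisy-OR gates and tables with repeated rows.

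### 2.2 Illustration (the diamond)

Let $Q$ be the distribution of the chain $A\to B\to C\to D$, and put $q=Q(A\ne D)$. Run the chain and toss a new coin of bias $u$. If the coin shows heads and $A\neq D$, run the chain once more and report the second run, whatever it shows. Otherwise report the first run. The result is

$$
P(x)=\begin{cases}Q(x)\,(1+uq)&\text{if }A=D,\\ Q(x)\,(1-u+uq)&\text{if }A\ne D.\end{cases}
$$

The new factor depends on the state only through $A$ and $D$. Thus $P$ is a Markov field on the diamond for all values of the biases. The following lemma gives the general form of this observation.

**Lemma 1:** Given a coin network, an event $E$ of its visible nodes and an integer $N\ge2$, there is a network with one more coin and the following property. If the old biases produce $Q$, with $0<Q(E)<1$, the new network produces a distribution proportional to $rQ$ on $E$ and to $Q$ off $E$. The number $r$ is positive, and it takes every value in $(1,N)$ as the new bias runs over $(0,1)$.

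**Proof:** Take $N$ independent copies of the network, using the same coins. If the new coin shows tails, report the first copy. If it shows heads, report the first copy that lies in $E$, or the last copy if none does. With $q=1-Q(E)$ and new bias $u$, we obtain

$$
r=\frac{1-u+u(1+q+\dots+q^{N-1})}{1-u+uq^{N-1}} .
$$

This is continuous in $u$, equals $1$ at $u=0$, and is at least $N$ at $u=1$. Q.E.D.

Lemma 1 guarantees only a bounded adjustment, whereas $M(G)$ contains links of arbitrarily great strength. Most of our effort will go into reaching all of these with one finite network.

### 2.3 An Algebra of Tosses

For polynomials with integer coefficients, write $f\succeq g$ if $f-g$ is a finite sum of products of the terms $t_i$ and $1-t_i$. Empty sums and products are allowed. We use the following facts freely.

- The polynomials $f\succeq0$ are closed under sums, products and the exchange of $t_i$ with $1-t_i$.
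- A nonzero $f\succeq0$ is positive on the open cube.
- The polynomials with $0\preceq f\preceq1$ are closed under products, since $1-fg=(1-f)+f(1-g)$. Substituting such a polynomial for a variable preserves $\succeq$.

The next lemma is a standard observation about coin simulation; compare [Mossel & Peres, 2005].

**Lemma 2:** If finitely many polynomials $\phi_x\succeq0$ satisfy $\sum_x\phi_x=1$, then some coin network outputs $x$ with probability $\phi_x(t)$.

**Proof:** Multiplying terms by powers of $t_i+(1-t_i)$, write

$$
\phi_x=\sum_k n_{x,k}\prod_i t_i^{k_i}(1-t_i)^{N-k_i}
$$

with a common $N$ and integers $n_{x,k}\ge0$. These products are linearly independent, so $\sum_x n_{x,k}=\prod_i\binom N{k_i}$. This is the number of outcomes with head counts $k$ when each coin is tossed $N$ times. Assign $n_{x,k}$ of them to $x$. Q.E.D.

**Lemma 3:** Let $\rho=\prod_{i=1}^m(1-t_i)$. Let $g$ be an integer polynomial in $t$, and possibly in other variables, that vanishes identically when $t=0$. Then, for all sufficiently large $K$,

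$$
1-\rho^K+\rho^Kg\succeq0 .
$$

In particular, if an integer polynomial $f(t)$ has $f(0)=1$, then $\rho^Kf\preceq1$ for all large $K$.

**Proof:** Each monomial $w$ of $g$ is divisible by some $t_i$, so $0\preceq w\preceq\sum_i t_i$. Hence $g\succeq-K\sum_i t_i$ once $K$ exceeds the sum of the absolute values of the coefficients of $g$.

The expansion of $1=\prod_i(t_i+(1-t_i))^K$ contains the term $\rho^K$ and, for each $i$, $K$ copies of $t_i\rho^K/(1-t_i)\succeq t_i\rho^K$. Therefore $1-\rho^K\succeq K\rho^K\sum_i t_i$, which proves the first claim. For the second, take $g=1-f$. Q.E.D.

## 3. ELIMINATING THE CLAMP

**Theorem 1:** For every clamped read-once network there is an unclamped coin network with the same range.

The proof occupies Sections 3.1 to 3.3. We first state its consequence for Markov nets.

**Corollary 1:** For every graph $G$ there is a coin network with range $M(G)$. For almost all biases, $G$ is a perfect map of its output, that is, the only conditional independencies are those displayed by $G$.

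**Proof:** Following [Lauritzen, 1999], make the variables of $G$ independent roots and give each clique a clamped binary child. The range consists of all normalized products of positive clique functions. Now apply Theorem 1.

Suppose a set $Z$ fails to separate two vertices, and choose a simple path between them avoiding $Z$. Mark one value of each variable. Give each edge of the path compatibility $2$ when both or neither of its ends take the marked value, and $1$ otherwise. Let all other factors be constant. The indicators of the marked values along the path form a Markov chain with nonsingular transition matrices, so the two vertices are dependent given $Z$. Thus every independence not displayed by $G$ fails for some biases. Being a system of polynomial equations in the biases, it fails almost everywhere. Q.E.D.

**Remark:** It follows that $M(G)$ is the image of an open cube under a polynomial map with integer coefficients. No division by a normalizing constant is involved.

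### 3.1 Penalties and Schemes

Consider a clamped read-once network with $n$ tosses, and let $S\subseteq\{0,1\}^n$ be the set of outcomes that satisfy the clamp. We may assume that $|S|\ge2$, and we delete any coordinate that is constant on $S$. Let $L$ be the space of functions $h_0+\sum_vh_vx_v$ on $S$. Given the clamp, the distribution of the tosses ranges over

$$
\mathcal E(S)=\{P \text{ a positive distribution on } S:\ \log P\in L\}.
$$

The visible nodes are fixed functions of the tosses. It therefore suffices to build a coin network with range $\mathcal E(S)$.

The nonnegative functions in $L$ form a rational polyhedral cone. Choose a finite list $(a_j)_{j\in J}$ of nonnegative integer-valued functions in $L$ that generates this cone, and call them *penalties*. We include $x_v$ and $1-x_v$, for $v=1,\dots,n$, as $2n$ separate entries of the list. Give each penalty a weight $y_j$, and put

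$$
y^{a(x)}=\prod_j y_j^{a_j(x)},\qquad Z(y)=\sum_{x\in S}y^{a(x)},
$$

with $0^0=1$. Such redundant coordinates are familiar from toric geometry [Cox, 1995], whose connection with Markov nets is developed in [Geiger, Meek & Sturmfels, 2006].

**Definition:** A *scheme* is a tuple $y(t)$ of polynomials $y_j\succeq0$ such that $Z(y(t))=1$ identically. An *extension* of a scheme is a scheme in more variables that reduces to it when the new variables are set to $0$.

By Lemma 2, every scheme yields a coin network with output

$$
\phi_x(t)=y(t)^{a(x)}. \tag{1}
$$

If no $y_j$ is the zero polynomial, this output lies in $\mathcal E(S)$ throughout the open cube.

For $\xi\in S$, let $J(\xi)=\{j:a_j(\xi)=0\}$. A nonnegative function in $L$ that vanishes at $\xi$ is a nonnegative combination of the penalties in $J(\xi)$. We say that a set $T\subseteq J(\xi)$ *isolates* $\xi$ if every other $x\in S$ has $a_j(x)>0$ for some $j\in T$. Because of the entries $x_v$ and $1-x_v$, the set $J(\xi)$ itself isolates $\xi$.

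Let $c(T)$ be the vector that is $0$ on $T$ and $1$ elsewhere. A scheme *visits* $T$ if it takes the value $c(T)$ at a corner of the cube. By exchanging some $t_i$ with $1-t_i$, we may always place that corner at $t=0$. An extension retains every value taken by the original scheme, and every visit.

### 3.2 Visiting Every State

The constant scheme $c(J(\xi))$ outputs $\xi$ with certainty. We shall enlarge it until it visits $J(x)$ for every $x$. The main step allows the weights in $J(\xi)$ to be changed while $Z$ stays exactly equal to $1$.

**Lemma 4:** Let $y$ be a scheme with $y(0)=c(T)$, where $T\subseteq J(\xi)$. Let polynomials $\zeta_j(t)\succeq0$ be given for $j\in J(\xi)$, and suppose that $T_0=\{j\in T:\zeta_j(0)=0\}$ isolates $\xi$. Then there are an extension $y'(t,s)$ and a polynomial $\kappa(t)$, with $\kappa(0)=1$, such that

$$
y'_j=(1-s\kappa)y_j+s\kappa\zeta_j\quad\text{for }j\in J(\xi), \tag{2.a}
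$$

$$
y'_j(0,s)=1\quad\text{for }j\notin J(\xi). \tag{2.b}
$$

**Proof:** Relabel values so that $\xi=(0,\dots,0)$. Let $\theta_v$ be the weight of the entry $1-x_v$, and write

$$
y^{a(x)}=W(x)\prod_{v:\,x_v=0}\theta_v ,
$$

where $W(x)$ collects all other weights.

*i. A recursion for $Z$.* Let $\nu_v$ be the sum of $W(x)\prod_{u<v,\,x_u=0}\theta_u$ over those $x\in S$ whose last $1$ is in position $v$. Define

$$
\mu_0=W(\xi),\qquad \mu_v=\theta_v\mu_{v-1}+\nu_v . \tag{3}
$$

Then $\mu_n=Z(y)=1$. At $t=0$ we have $\theta_v=1$, $W(\xi)=1$ and $W(x)=0$ for $x\ne\xi$, so all $\mu_v$ equal $1$. Consequently $\pi=\prod_v\theta_v\mu_{v-1}$ satisfies $\pi\succeq0$ and $\pi(0)=1$.

*ii. A solution with denominators.* Introduce a variable $\sigma$, and put $\hat y_j=(1-\sigma)y_j+\sigma\zeta_j$ for $j\in J(\xi)$. Hats denote quantities computed from the new weights. For $v=1,\dots,n$ in turn, put

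$$
\hat\theta_v=\theta_v(1+g_v),\qquad g_v=\frac{\nu_v-\hat\nu_v}{\theta_v\mu_{v-1}}, \tag{4}
$$

and leave the remaining weights unchanged. The definition is not circular, since $\hat\nu_v$ involves $\hat\theta_u$ only for $u<v$. No weight in $J(\xi)$ occurs in $W(\xi)$, so $\hat\mu_0=\mu_0$. Equations (3) and (4) then give $\hat\mu_v=\mu_v$ by induction. Thus $Z(\hat y)=1$.

*iii. Clearing the denominators.* Each $g_v$ is a polynomial in $\sigma$ over $\mathbb Z[t,1/\pi]$. It vanishes at $\sigma=0$. It also vanishes at $t=0$, because there both the old and the new weights in $T_0$ are zero, giving $\nu_v=\hat\nu_v=0$. Hence, for large $N$,

$$
g_v(t,\pi^N\sigma)=\sigma h_v(t,\sigma),
$$

where $h_v$ is an integer polynomial and $h_v(0,\sigma)=0$. (This way of absorbing denominators is borrowed from the patching argument of [Quillen, 1976].)

*iv. Restoring positivity.* By Lemma 3, we can choose $K$ so that $\kappa=\rho^K\pi^N\preceq1$ and, for all $v$,

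$$
1+\rho^Ks\,h_v(t,\sigma)\succeq0 \tag{5}
$$

in the variables $t,s,\sigma$. Define $y'(t,s)=\hat y(t,s\kappa)$. The weights (2.a) are $\succeq0$ because $0\preceq s\kappa\preceq1$. Moreover,

$$
\theta'_v=\theta_v\bigl(1+s\rho^Kh_v(t,s\rho^K)\bigr)\succeq0 ,
$$

by substituting $s\rho^K$ for $\sigma$ in (5). So $y'$ is a scheme, and it reduces to $y$ at $s=0$. Finally, $h_v(0,\sigma)=0$ gives (2.b). Q.E.D.

Every point of $S$ is a vertex of the convex hull of $S$. We now move along the edges of this polytope.

**Lemma 5:** If a scheme visits $J(\xi)$, and $\xi\eta$ is an edge of the convex hull of $S$, then some extension visits $J(\eta)$.

**Proof:** Put $T=J(\xi)\cap J(\eta)$. Some nonnegative function in $L$ vanishes exactly at $\xi$ and $\eta$. It is a nonnegative combination of penalties in $T$, so every other $x$ has $a_j(x)>0$ for some $j\in T$.

Choose $v$ with $\xi_v\ne\eta_v$. Of the two entries $x_v$ and $1-x_v$, let $i$ index the one that equals $1$ at $\xi$, and $k$ the one that equals $1$ at $\eta$. Then $T\cup\{k\}$ isolates $\xi$, and $T\cup\{i\}$ isolates $\eta$. We extend three times.

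*i.* Apply Lemma 4 at $\xi$, with $\zeta_j=0$ on $T\cup\{k\}$ and $\zeta_j=1$ otherwise. The extension visits $T\cup\{k\}$, at $t=0$, $s=1$.

*ii.* Call this scheme $y(t)$, and move that corner to the origin. Write $Z=y_iZ_i+y_kZ_k$, where $Z_i$ and $Z_k$ are formed from the other weights. At the origin only $\xi$ contributes to $Z_i$ and only $\eta$ to $Z_k$, so both equal $1$. Choose $K$ with $\rho^KZ_k\preceq1$, and replace two weights by

$$
y'_i=y_i(1-s\rho^KZ_k),\qquad y'_k=y_k+s\rho^Ky_iZ_i .
$$

Both are $\succeq0$, and $Z$ is unchanged. At $t=0$, $s=1$ we have $y'_i=0$ and $y'_k=1$, so the new scheme visits $T\cup\{i\}$.

*iii.* Apply Lemma 4 at this corner, with $\eta$ in place of $\xi$ and all $\zeta_j=0$. The result visits $J(\eta)$. Q.E.D.

### 3.3 Reaching Every Distribution

**Lemma 6:** There are a scheme with no zero component and a constant $R$ such that, for every $P\in\mathcal E(S)$, some $t$ in the open cube satisfies

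$$
|\log P(x)-\log\phi_x(t)|\le R\quad\text{for all }x\in S. \tag{6}
$$

**Proof:** The graph of a polytope is connected. Starting from a constant scheme, Lemma 5 therefore gives a scheme that visits every $J(\xi)$.

Now treat each $\xi\in S$ in turn. Place the visit to $J(\xi)$ at $t=0$, introduce new variables $z_j$ for $j\in J(\xi)$, and apply Lemma 4 in the variables $(t,z)$ with $\zeta_j=z_j$. On the face $t=0$, $s=1$, the new weights are

$$
y_j=\kappa z_j\quad\text{for }j\in J(\xi).
$$

On this face, $\kappa$ and all other weights are polynomials in $z$ that equal $1$ at $z=0$. Choose $\delta\in(0,1)$ so that they lie in $[\frac12,2]$ whenever all $z_j\in[0,\delta]$. Later extensions retain this face.

Given $P$, let $\xi$ be a most probable state. The function $\log P(\xi)-\log P(x)$ belongs to $L$, is nonnegative, and vanishes at $\xi$. So it equals $\sum_{j\in J(\xi)}\lambda_ja_j(x)$ with $\lambda_j\ge0$. On the face prepared for $\xi$, take $z_j=\delta e^{-\lambda_j}$. By (1),

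$$
\frac{\phi_x}{P(x)}=\frac1{P(\xi)}\prod_{j\in J(\xi)}(\kappa\delta)^{a_j(x)}\prod_{j\notin J(\xi)}y_j^{a_j(x)} .
$$

Since $1/|S|\le P(\xi)\le1$, the right side lies between positive constants that do not depend on $P$. All weights are positive at this point, so none is the zero polynomial. Finally, move the point into the open cube, so slightly that each $\log\phi_x$ changes by less than $1$. Q.E.D.

**Proof of Theorem 1:** Take the network supplied by Lemmas 6 and 2. Since $L$ is finite-dimensional, there is an integer $N\ge2$ such that every function in $L$ bounded in absolute value by $R$ can be written as $h_0+\sum_vh_vx_v$, with $|h_v|<\log N$ for $v\ge1$. Apply Lemma 1, with this $N$, successively to the $2n$ events $x_v=0$ and $x_v=1$.

Each application preserves membership in $\mathcal E(S)$. Hence the range of the final network is contained in $\mathcal E(S)$.

Conversely, let $P\in\mathcal E(S)$. Choose $t$ as in (6), and write $\log P-\log\phi(t)$ in the form above. Choose the $2n$ new biases, one after another, so that the event $x_v=1$ receives the factor $\sqrt N e^{h_v/2}$ and the event $x_v=0$ receives $\sqrt N e^{-h_v/2}$. Both factors lie in $(1,N)$. The output is proportional to $\phi_x(t)\exp(\sum_vh_vx_v)$, and therefore equals $P$. Q.E.D.

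## 4. HOW MANY TOSSES ARE NEEDED?

The output probabilities $\phi_x$ of a coin network are polynomials whose degree in $t_i$ is at most the number of tosses of coin $i$. The lower bounds of Theorems 2 and 3 use only this fact. They remain valid if the deterministic gates are replaced by arbitrary fixed probability tables.

### 4.1 Long Cycles

Suppose that a coin network has range $M(G)$, and that $G$ contains a chordless cycle $\Gamma$ of length $n\ge4$. Select two values, called $0$ and $1$, for each variable of $\Gamma$, and one value for every other variable. Let $\Omega\cong\{0,1\}^n$ be the resulting set of states. Let $L_\Gamma$ be the space of functions on $\Omega$ that are sums of functions of adjacent pairs in $\Gamma$. We need two facts.

**(F1)** If $P\in M(G)$, then $\log P$ restricted to $\Omega$ lies in $L_\Gamma$. Indeed, a clique meets $\Gamma$ in at most an edge.

**(F2)** Let $a,\ell\in L_\Gamma$, where $a$ has minimum $0$. Then the distribution proportional to $e^{\ell}$ on $\{x\in\Omega:a(x)=0\}$, and zero elsewhere, equals $\phi(t)$ for some $t$ in the *closed* cube.

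To see (F2), extend the edge terms of $a$ and $\ell$ arbitrarily to all values, and let $d(x)$ count the variables that take an unselected value. The distributions proportional to $\exp(\ell-\lambda a-\lambda^2d)$ lie in $M(G)$ and converge to the required one as $\lambda\to\infty$. The image of the closed cube is compact, so it contains the limit.

For a set $O$ of edges of $\Gamma$ with $|O|$ odd, say that $x\in\Omega$ *violates* an edge of $O$ if its ends agree, and any other edge of $\Gamma$ if its ends differ. The number of violated edges is always odd. Put

$$
a_O(x)=\tfrac12\,(\text{number of violated edges}-1).
$$

This is a nonnegative integer-valued member of $L_\Gamma$. The conditions $a_O\ge0$ are the cycle inequalities of [Barahona & Mahjoub, 1986]. We show that each of them demands its own factor in the output probabilities.

**Lemma 7:** There are $2^{n-1}$ pairwise nonproportional irreducible complex polynomials $f_O$ such that $f_O^{\,a_O(x)}$ divides $\phi_x$ for every $x\in\Omega$.

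**Proof:** For an irreducible $f$, let $m_f(x)$ be its multiplicity in $\phi_x$. If an integer vector $b$ is orthogonal to $L_\Gamma$, then (F1) gives the identity $\prod_{x\in\Omega}\phi_x^{b_x}=1$, so $b$ is orthogonal to $m_f$. As $L_\Gamma$ is a rational subspace, $m_f\in L_\Gamma$.

By (F2), some point $t^*$ produces the uniform distribution on the zeros of $a_O$. Take a state $x$ with $a_O(x)=1$. Some irreducible factor $f_O$ of $\phi_x$ vanishes at $t^*$. Its multiplicity function $m$ is positive at $x$ and vanishes on the zeros of $a_O$. Write

$$
m=c+\sum_e c_e\,[e\text{ is violated}]+\sum_vh_v(-1)^{x_v}.
$$

For each edge $e$, two complementary states violate $e$ alone. Averaging $m$ over them gives $c_e=-c$. Hence the last sum vanishes on all zeros of $a_O$. Flipping an endpoint $v$ of the single violated edge produces another such zero, so $h_v=0$.

It follows that $m=-2c\,a_O$, where $-2c=m(x)$ is a positive integer. Different sets $O$ give functions $a_O$ that are not positive multiples of one another, and hence give different factors. Q.E.D.

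**Theorem 2:** Let a coin network have range $M(G)$, where $G$ contains a chordless cycle of length $n\ge4$. Then:

a. the network has at least $(n-2)2^{n-3}$ tosses;

b. some coin is tossed at least $\lfloor (n-1)/2\rfloor$ times;

c. if $G$ is the cycle itself and its variables are binary, some coin is tossed at least $\frac{n-2}{4}\left(2^{n-1}-\binom n2\right)$ times.

**Proof:** For fixed $x$, the violated set runs through all odd sets of edges as $O$ varies. For fixed $O$, it runs through each of them twice as $x$ varies. Odd sets have mean size $n/2$, so $a_O(x)$ has mean $(n-2)/4$ in either argument.

By Lemma 7, $\deg\phi_x\ge\sum_Oa_O(x)=(n-2)2^{n-3}$, which proves (a). For (b), take any variable occurring in some $f_O$, and note that the maximum of $a_O$ is $\lfloor(n-1)/2\rfloor$.

For (c), choose $f_O$ of least total degree, and a variable $t_i$ occurring in it. Let $O'$ differ from $O$ in more than two edges. Then $a_O$ and $a_{O'}$ have no common zero, so every $\phi_x$ is divisible by $f_O$ or by $f_{O'}$. Here $\Omega$ is the whole state space and $\sum_x\phi_x=1$. Thus $f_O$ and $f_{O'}$ have no common complex zero.

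We claim that $t_i$ occurs in $f_{O'}$. Otherwise the zero set of $f_{O'}$ is a union of complex lines in the direction of $t_i$. On each line $f_O$ has no zero, and so is constant. By the Nullstellensatz, $f_{O'}$ then divides the nonzero polynomial $\partial f_O/\partial t_i$. This contradicts the minimality of $\deg f_O$.

Apart from $O$ itself, exactly $\binom n2$ odd sets differ from $O$ in at most two edges. So $t_i$ occurs in at least $2^{n-1}-\binom n2$ of the factors. Averaging the degree of $\phi_x$ in $t_i$ over $x$ gives (c). Q.E.D.

For example, a ring of twenty binary variables is represented by a chain with one clamped node. Without the clamp, some coin must be tossed more than two million times.

### 4.2 When Is One Toss Enough?

**Theorem 3:** $M(G)$ is the range of a read-once network if and only if $G$ is chordal.

**Proof:** A chordal graph can be directed acyclically so that the parents of each node are pairwise adjacent [Pearl, 1986, Theorem 7]. The positive distributions of the resulting Bayes network are exactly $M(G)$ [Lauritzen, 1996], and that network is read-once.

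If $G$ has a chordless cycle of length at least five, Theorem 2(b) excludes a read-once network. A chordless cycle of length four requires a separate argument, which is given in Appendix I. Q.E.D.

Theorem 3 extends the known impossibility for ordinary hidden variables. Deterministic nodes, noisy gates and fixed tables do not help, however they are combined, as long as each adjustable parameter is used once.

### 4.3 Clamping Compared with Repetition

**Theorem 4:** The classes of ranges of the four kinds of network form a strictly increasing chain:

$$
\text{read-once}\ \subsetneq\ \text{clamped read-once}\ \subsetneq\ \text{coin}\ \subsetneq\ \text{clamped coin}.
$$

**Proof:** The middle inclusion is Theorem 1, and the other two are immediate. The diamond makes the first inclusion strict, by Theorem 3.

For the second, toss one coin twice and report the number of heads. The range is an arc of a parabola and contains no line segment. In a clamped read-once network, varying a single bias moves the output along a straight line. So its range is either a single point or contains a segment.

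For the third, again report the number of heads in two tosses, but condition on the outcome not being (tails, heads). The range is a nonconstant family with $p_1^2=p_0p_2$. Together with $p_0+p_1+p_2=1$, this gives

$$
(p_0-p_2)^2+3\left(p_1+\tfrac13\right)^2=\tfrac43 .
$$

Real polynomials that satisfy this equation on a cube satisfy it everywhere. They are therefore bounded, and hence constant. No unclamped network has this range. Q.E.D.

## 5. SUMMARY

The positive Markov fields on any graph, with finite-valued variables, are exactly the outputs of one finite acyclic mechanism. Neither selection nor equilibrium is needed, and the independencies hold for every value of every parameter. The same is true of every finite Bayes network with free positive tables and clamped nodes. Chordal graphs are exactly those for which no parameter has to be used twice.

These results concern expressive power. The mechanisms are not local to the links of $G$, their parameters need not be identifiable, and their independencies need not be visible by d-separation. Theorem 2 shows that exponential size is unavoidable in general. We have not proved a matching upper bound, and it remains open whether singly exponential size always suffices.

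## APPENDIX I

### THE CHORDLESS CYCLE OF LENGTH FOUR

**Lemma 8:** Divide a finite set of variables into types $1,2,3,4$. Let $e_i$ be a nonzero complex polynomial in the variables of type $i$. Let $a,b,c,d$ be complex polynomials in the types $\{4,1\}$, $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, respectively. If

$$
ac+bd=1+e_1e_2e_3e_4, \tag{7}
$$

then the ratios $a/(e_4e_1)$, $b/(e_1e_2)$, $c/(e_2e_3)$, $d/(e_3e_4)$ are algebraically dependent.

**Proof:** Recall that a nonconstant complex polynomial takes every value.

*Case 1: one of $a,b,c,d$ is constant.* By rotation, let it be $c$. If $e_2$ and $e_3$ are constant, so is the third ratio. If $e_2$ is not constant, evaluate (7) at two settings of the type-2 variables that give $e_2=1$ and $e_2=0$, and subtract. This yields $b^*d=e_1e_3e_4$, with $b^*$ of type 1. The fourth ratio equals $e_1/b^*$ but is free of type 1, so it is constant. If $e_3$ is not constant, the same argument makes the second ratio constant.

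*Case 2: none of $a,b,c,d$ is constant.* If all $e_i$ are constant, (7) is itself a dependence. Otherwise, by rotation, let $e_1$ be nonconstant. Setting the type-1 variables at a zero of $e_1$ gives

$$
a_0c+b_0d=1,
$$

with $a_0$ of type 4 and $b_0$ of type 2. These two polynomials share no variable and no zero, so one of them is a nonzero constant. By reflection, let it be $a_0$. After rescaling $a$ and $c$ inversely, we may take $a_0=1$.

Then $c=1-b_0d$. As $c$ is nonconstant, $b_0\ne0$, and so $d=(1-c)/b_0$ involves only type 3. With $g=e_1e_2e_4$, equation (7) becomes

$$
a+(b-ab_0)\,d=1+ge_3 .
$$

Set the type-3 variables so that $d=0$, and then so that $d=1$. We find constants $\alpha,\beta$ with $a=1+\alpha g$ and $b-ab_0=\beta g$. Consequently,

$$
e_3=\alpha+\beta d,\qquad b=b_0+(\beta+\alpha b_0)\,g .
$$

Since $a$ is nonconstant and free of type 2, we have $\alpha\ne0$ and $e_2$ is constant. Since $b$ is free of type 4, either $e_4$ is constant or $b_0=-\beta/\alpha$. All four ratios are thus rational functions of three quantities: $e_1$, $d$, and one of $b_0,e_4$. They are therefore algebraically dependent. Q.E.D.

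**Completion of the proof of Theorem 3:** Suppose that a read-once network has range $M(G)$, where $G$ has a chordless cycle $A,B,C,D$. Define $\Omega$ as in Section 4.1, and name each state by its set of $1$'s. The states with no adjacent $1$'s are

$$
H=\{\emptyset,A,B,C,D,AC,BD\}.
$$

*i. Restriction to a face.* By (F2), for every $\lambda\in(0,\infty)^4$ some point of the closed cube produces the distribution on $H$ proportional to $\prod_v\lambda_v^{x_v}$. Each $\phi_x$ is nonnegative on the cube and has degree at most one in each variable. If it vanishes at a relatively interior point of a face, it therefore vanishes on the whole face. So each of these distributions comes from a face on which all outputs are supported in $H$ and no $\phi_x$ with $x\in H$ vanishes identically.

There are finitely many faces, and finitely many algebraic hypersurfaces cannot cover $(0,\infty)^4$. Hence on one such face the four functions $\lambda_v=\phi_v/\phi_\emptyset$ are algebraically independent. Restrict to that face. The polynomial identities

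$$
\phi_\emptyset\phi_{AC}=\phi_A\phi_C,\qquad \phi_\emptyset\phi_{BD}=\phi_B\phi_D, \tag{8}
$$

which follow from (F1), remain valid there.

*ii. Assigning coins to edges.* We use unique factorization of multilinear event probabilities, a method also found in [Garrabrant, 2021]. For a remaining variable $t_i$, let $V_i$ be the set of vertices $v$ for which $\lambda_v$ involves $t_i$.

If $t_i$ does not occur in $\phi_\emptyset$, then $V_i$ contains no opposite pair of the cycle. Otherwise one of the identities (8) would have degree two in $t_i$ on the right and at most one on the left.

If $t_i$ occurs in $\phi_\emptyset$, it occurs in exactly one irreducible factor $f$. Whenever $f$ divides $\phi_v$, the variable $t_i$ cancels from $\lambda_v$. Hence $V_i\subseteq\{v:f\nmid\phi_v\}$. By (8), this last set contains no opposite pair.

A set with no opposite pair lies within an edge. Number the edges $AB,BC,CD,DA$ as $1,2,3,4$. We can now give each $t_i$ the type of an edge containing $V_i$, using one type for all variables of any one irreducible factor of $\phi_\emptyset$. Then $\phi_\emptyset=e_1e_2e_3e_4$ with $e_k$ of type $k$, and each $\lambda_v$ involves only the types of the two edges at $v$.

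*iii. The contradiction.* Put

$$
a=(1+\lambda_A)e_4e_1,\quad b=(1+\lambda_B)e_1e_2,\quad c=(1+\lambda_C)e_2e_3,\quad d=(1+\lambda_D)e_3e_4 .
$$

The function $a=(\phi_\emptyset+\phi_A)/(e_2e_3)$ is free of types 2 and 3. Fixing those variables at a point where $e_2e_3\neq0$ shows that $a$ is a polynomial. The same holds for $b,c,d$. By (8),

$$
1=\sum_{x\in H}\phi_x=\phi_\emptyset\bigl[(1+\lambda_A)(1+\lambda_C)+(1+\lambda_B)(1+\lambda_D)-1\bigr],
$$

which is equation (7). Lemma 8 makes the four functions $1+\lambda_v$ algebraically dependent, contradicting step i. Q.E.D.
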